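# On the stability of optimal solutions to stochastic bilevel traffic models: A short proof under a tail condition that cannot be omitted

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Patriksson (2008) concerns stochastic bilevel traffic models with strictly monotone data and no joint upper-level constraints. It states that if the probability densities converge almost everywhere, then the optimal solutions have a limit point, and every limit point is optimal.

We show that the statement needs two amendments. A tail condition must be added, since the conclusion otherwise fails on a single link. Limit points of route flows, which need not be unique, must be taken scenario by scenario. With these amendments, and with finite optimal values, we prove the whole conclusion. One application of Fatou's Lemma, to a difference of costs, yields both the boundedness of the designs and the optimality of almost sure limits. The proof uses neither an existence theorem for optimal solutions nor the convergence of optimal values.

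**Keywords:** traffic equilibrium, stochastic mathematical program with equilibrium constraints, solution stability, regret, Fatou's Lemma.

## 1 Introduction and motivation

### 1.1 Motivation

Tolls and capacities are chosen before demands and travel costs are observed, and the distribution of these data is only estimated. One would like a small error in the distribution to cause only a small error in the design. Theorem 5 of Patriksson (2008) asserts this for a stochastic mathematical program with equilibrium constraints (SMPEC) built on Wardrop's conditions.

The argument given there has four parts. It quotes an existence theorem and a continuity theorem for equilibria. It bounds the perturbed optimal values from above. It extracts a limit point of the perturbed solutions. Finally, it bounds the optimal values from below by Fatou's Lemma.

The second and third parts have gaps, and *the theorem is false as printed* (Section 4). We therefore prove it under one added tail condition, with finite optimal values and a specified meaning of 'limit point'. The tail condition holds whenever the two limits of expectations tacitly used in the original argument are valid. We do not require a bounded design set, convexity, unique route flows, or continuity in the random parameter.

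The simplification comes from comparing costs rather than optimal values. We subtract the cost of a fixed competitor from that of the perturbed solution, and apply Fatou's Lemma once. The resulting inequality replaces both bounds on the optimal values, removes the need for the existence theorem, and shows that the designs are bounded. The rest of the proof supplies the limit point. Besides elementary integration theory, we quote only a standard measurable selection lemma.

### 1.2 Stability in stochastic programming

Uniform integrability conditions have a long history in stability theory; see Robinson & Wets (1987) and Römisch (2003). Le (2026, Remark 1) gives a recent version of the familiar example in which a vanishing probability carries a non-vanishing expectation. Our first counterexample uses the same mechanism.

A general route to stability is epi-convergence, which again requires a lower and an upper estimate. Feinberg *et al.* (2022) derive these from Pasch–Hausdorff envelopes or from Fatou lemmas for weakly convergent measures. Their results cover far more general perturbations than ours, but convergent densities make such tools unnecessary.

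The devices we combine are classical. Adding a majorant before applying Fatou's Lemma is how the generalized dominated convergence theorem is proved (Pratt 1960). Subtracting a reference cost is customary in consistency proofs for estimators (Huber 1967).

### 1.3 Stability under equilibrium constraints

The closest work is Patriksson (2008), whose technique comes from structural optimization (Evgrafov *et al.* 2003). Cromvik & Patriksson (2010) treat general SMPEC models and stationary solutions. Liu *et al.* (2011) analyze complementarity constraints through regularization, and Burtscheidt *et al.* (2019) study risk-averse linear bilevel problems under a uniform integrability condition.

The idea of choosing a subsequence for each scenario and then making a measurable selection is taken from the proof of Theorem 7 in Patriksson (2008); see also Evgrafov & Patriksson (2004).

### 1.4 Outline

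Section 2 describes the model, and Section 3 proves the stability theorem. Section 4 shows why the two amendments are needed. Section 5 contains some final remarks.

## 2 The SMPEC traffic model

### 2.1 Traffic equilibrium

Consider a finite network in which each origin–destination (OD) pair $i$ has a finite non-empty set $\mathcal R_i$ of routes, each containing at least one link. Let $\Lambda$ be the link–route incidence matrix and $\Gamma$ the route–OD pair incidence matrix. Designs $x$ belong to $X\subseteq\mathbb R^n$. Scenarios $\omega$ belong to a measurable subset $\Omega$ of a Euclidean space, where 'measurable' always means Lebesgue measurable.

A response $y=(h,\pi,v)\in\mathbb R^m$ consists of route flows, least OD costs and link flows. Given link costs $t$ and demands $g$, the equilibrium set $S(x,\omega)$ consists of the responses satisfying

$$
h\ge 0,\qquad \Lambda h=v,\qquad \Gamma^{\mathrm T}h=g(x,\pi,\omega), \tag{1a}
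$$

$$
\pi_i=\min_{r\in\mathcal R_i}\,[\Lambda^{\mathrm T}t(x,v,\omega)]_r\quad\text{for all } i, \tag{1b}
$$

$$
v^{\mathrm T}t(x,v,\omega)=\pi^{\mathrm T}g(x,\pi,\omega). \tag{1c}
$$

These are Wardrop's conditions, as in (5)–(6) of Patriksson (2008): given (1a) and (1b), equation (1c) says that only least-cost routes carry flow. We take the following assumptions from that paper.

**(A1)** The set $X$ is non-empty and closed. The mappings $t$ and $g\ge0$ are continuous in $(x,v)$ and $(x,\pi)$, respectively, and measurable in $\omega$. The set $S(x,\omega)$ is non-empty for all $x\in X$ and $\omega\in\Omega$.

**(A2)** Each $t(x,\cdot,\omega)$ is strictly monotone. Either $g$ is independent of $\pi$ (fixed demand), or each $-g(x,\cdot,\omega)$ is strictly monotone (elastic demand).

By (A1), each $S(\cdot,\omega)$ has a closed graph. The next property is well known (cf. Dafermos & Nagurney 1984), and we prove it only to be self-contained.

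**LEMMA 1** (continuity of equilibria) *Let (A1) and (A2) hold, and fix $\omega$. If $x_k\to x$ in $X$, $y_k\in S(x_k,\omega)$ and $y\in S(x,\omega)$, then $(v_k,\pi_k)\to(v,\pi)$ and $\{y_k\}$ is bounded.*

PROOF. Suppress $\omega$, and put $u:=(v,\pi)$ and $T(x,u):=(t(x,v),-g(x,\pi))$. By (1a) and (1b), $v^{\mathrm T}t(x_k,v_k)\ge\pi_k^{\mathrm T}g(x,\pi)$ and $v_k^{\mathrm T}t(x,v)\ge\pi^{\mathrm T}g(x_k,\pi_k)$. Subtracting these from the sum of the two equations (1c) gives

$$
[T(x_k,u_k)-T(x,u)]^{\mathrm T}(u_k-u)\le0 .
$$

Since $T(x_k,\cdot)$ is monotone, this remains true with $u_k$ replaced by

$$
w_k:=u+\frac{u_k-u}{1+\|u_k-u\|}.
$$

Every cluster point $w$ of the bounded sequence $\{w_k\}$ thus satisfies $[T(x,w)-T(x,u)]^{\mathrm T}(w-u)\le0$.

With elastic demand, strict monotonicity forces $w=u$, so $u_k\to u$. With fixed demand, it forces $(v_k-v)/(1+\|u_k-u\|)\to0$. In that case $\{u_k\}$ is bounded by (1a) and (1b), so $v_k\to v$, and $\pi_k\to\pi$ by (1b). Finally, each route flow lies between zero and a link flow. □

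### 2.2 The design problem and its perturbations

Let $\mathrm P$ and $\mathrm P_k$ be probability measures on $\Omega$, with expectations $\mathrm E$ and $\mathrm E_k$. The design problem, over $x$ and measurable $y(\cdot)$, is

$$
(\mathrm{SHTM})\quad
\begin{cases}
\text{minimize} & \mathrm E[f(x,y(\omega),\omega)],\\
\text{subject to} & x\in X,\quad y(\omega)\in S(x,\omega)\quad \mathrm P\text{-a.s.}
\end{cases}
$$

Its optimal value is denoted by $\mathrm{val}$. Replacing $\mathrm P$ by $\mathrm P_k$ gives the problem $(\mathrm{SHTM})^k$. The remaining assumptions of Patriksson (2008, Corollary 4 and Section 4) are as follows.

**(A3)** The function $f$ is continuous in $(x,y)$, measurable in $\omega$, and bounded below by a $\mathrm P$-integrable function $\ell(\omega)$. It is coercive, in the sense that $\{x\in X\mid f(x,y,\omega)\le c\text{ for some }y,\omega\}$ is bounded for each $c\in\mathbb R$.

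**(A4)** The measures $\mathrm P_k$ and $\mathrm P$ have Lebesgue densities $p_k$ and $p$, and $p_k\to p$ almost everywhere.

We use the following case of Filippov's lemma (Rockafellar & Wets 1998, Theorem 14.16).

**Selection lemma.** *Let $D\subseteq\mathbb R^m$ be closed and $\Omega'\subseteq\Omega$ measurable. Let $G:D\times\Omega'\to\mathbb R$ be continuous in $y$ and measurable in $\omega$. If each $G(\cdot,\omega)$ has a zero, then there is a measurable $y:\Omega'\to D$ with $G(y(\omega),\omega)=0$ for all $\omega\in\Omega'$.*

A *policy* is a pair $(x,y(\cdot))$ with $x\in X$, $y$ measurable, and $y(\omega)\in S(x,\omega)$ for *every* $\omega$. It is feasible in all of the above problems. The selection lemma, applied to the sum of the absolute residuals in (1), gives a policy for each $x\in X$. Hence any feasible point of (SHTM) becomes a policy after a change on a $\mathrm P$-null set.

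## 3 Solution stability

We first state the two amendments.

Call a measurable function $b:\Omega\to[0,\infty)$ *tame* if

$$
\limsup_{k\to\infty}\mathrm E_k[b]\le \mathrm E[b]<\infty .
$$

Call a policy with cost $\psi(\omega):=f(x,y(\omega),\omega)$ *tame* if its regret is bounded by a tame function $b$, that is, if

$$
\psi(\omega)-f(x',y',\omega)\le b(\omega)\qquad\text{for all }\omega\in\Omega,\ x'\in X,\ y'\in S(x',\omega). \tag{2}
$$

The tail condition is the following.

**(T)** The value $\mathrm{val}$ is finite, and equals the infimum of $\mathrm E[\psi]$ over the tame policies.

One tame optimal policy of finite expected cost is enough. Proposition 3 gives conditions in terms of the data.

A pair $(\bar x,\bar y(\cdot))$, with $\bar y$ measurable, is a *limit point* of $\{(x_k,y_k(\cdot))\}$ if, along some subsequence, $x_k\to\bar x$ and $\bar y(\omega)$ is a cluster point of $\{y_k(\omega)\}$ for $\mathrm P$-almost every $\omega$. It is a *strong* limit point if $y_k\to\bar y$ $\mathrm P$-almost surely along that subsequence. Subsequential limits in probability or in $L^q(\mathrm P)$ are strong limit points, so the theorem covers them as well.

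**THEOREM 2** (stability of optimal solutions) *Let (A1)–(A4) and (T) hold. For each $k$, let $(x_k,y_k(\cdot))$ solve $(\mathrm{SHTM})^k$ with a finite optimal value. Then the sequence has a limit point, and every limit point solves* (SHTM). *Along the subsequence defining a limit point, $(v_k,\pi_k)$ converges $\mathrm P$-almost surely.*

PROOF. A $\mathrm P_k$-null set meets $\{p_k>0\}$ in a Lebesgue null set, and $p_k(\omega)\to p(\omega)>0$ for $\mathrm P$-almost every $\omega$. Therefore,

$$
\text{if } Q_k \text{ holds } \mathrm P_k\text{-a.s. for each }k,\text{ then, }\mathrm P\text{-a.s., } Q_k\text{ holds for all large }k. \tag{3}
$$

This applies to the statement $y_k(\omega)\in S(x_k,\omega)$. Since $S(\cdot,\omega)$ has a closed graph, every limit point is feasible.

*Step 1: the inequality.* Put $\varphi_k(\omega):=f(x_k,y_k(\omega),\omega)$. Along any given subsequence, put $\varphi:=\liminf_k\varphi_k$. Take a tame policy with $\mathrm E[\psi]<\infty$, and let $b$ be as in (2).

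Then $(\varphi_k-\psi+b)p_k\ge0$ almost everywhere. For large $k$ we have $\mathrm E_k[b]<\infty$ and, by optimality, $\mathrm E_k[\varphi_k]\le\mathrm E_k[\psi]\le\mathrm E_k[\varphi_k+b]$, all three being finite. Fatou's Lemma for Lebesgue measure gives

$$
\mathrm E[\varphi-\psi+b]\;\le\;\liminf_k\mathrm E_k[\varphi_k-\psi+b]\;\le\;\limsup_k\mathrm E_k[b]\;\le\;\mathrm E[b]. \tag{4}
$$

Thus $\mathrm E[\varphi]\le\mathrm E[\psi]$, and (T) yields

$$
\mathrm E[\varphi]\le\mathrm{val}<\infty. \tag{5}
$$

A strong limit point has cost $\varphi$ along its subsequence, and is therefore optimal.

*Step 2: existence of a limit point.* If $\|x_k\|\to\infty$ along a subsequence, coercivity gives $\varphi\equiv\infty$, contradicting (5). So $\{x_k\}$ is bounded.

Take any subsequence with $x_k\to\bar x$. By (3) and Lemma 1, for $\omega$ in a set of $\mathrm P$-measure one, $\{y_k(\omega)\}$ is bounded and $(v_k(\omega),\pi_k(\omega))$ converges. For such $\omega$, choose indices along which $\varphi_k(\omega)\to\varphi(\omega)$ and $y_k(\omega)$ converges. The limit is a zero of

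$$
G(y,\omega):=\liminf_k\|y-y_k(\omega)\|+|f(\bar x,y,\omega)-\varphi(\omega)|.
$$

This function is finite, measurable in $\omega$, and continuous in $y$, its first term being 1-Lipschitz. The selection lemma gives a measurable zero $\bar y(\cdot)$. Then $(\bar x,\bar y(\cdot))$ is a limit point with cost $\varphi$, and it is optimal by (5).

*Step 3: other route flows.* Let $(\bar x,\tilde y(\cdot))$ be any limit point, and construct $\bar y$ as in Step 2 along the same subsequence. The two responses have the same $v$ and $\pi$ almost surely. Hence $\delta:=\bar y-\tilde y$ has the form $(\delta_h,0,0)$, with $\Lambda\delta_h=0$ and $\Gamma^{\mathrm T}\delta_h=0$. Set $\delta:=0$ on the exceptional null set.

Fix $\theta\in(0,1)$. By (1), adding $\theta\delta$ to an equilibrium gives an equilibrium, provided that the route flows stay non-negative. Consequently, $\mathrm P_k$-almost surely,

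$$
h_k+\theta\delta_h\ge0\quad\Longrightarrow\quad f(x_k,y_k,\omega)\le f(x_k,y_k+\theta\delta,\omega), \tag{6}
$$

since otherwise switching to $y_k+\theta\delta$ on the set where (6) fails would improve an optimal solution.

For $\mathrm P$-almost every $\omega$, take indices along which $y_k(\omega)\to\tilde y(\omega)$. Eventually $h_k\ge\theta\tilde h$, so $h_k+\theta\delta_h\ge\theta\bar h\ge0$. By (3) and (6), $f(\bar x,\tilde y,\omega)\le f(\bar x,\tilde y+\theta\delta,\omega)$. Letting $\theta\to1$ along a sequence gives $f(\bar x,\tilde y,\omega)\le f(\bar x,\bar y,\omega)$ almost surely. Hence $(\bar x,\tilde y(\cdot))$ is optimal. □

Step 1 alone proves that strong limit points are optimal, and it uses neither monotonicity nor coercivity. Step 3 can be skipped if $f$ does not depend on the route flows. It can also be skipped if the equilibrium route flows are unique. In that case the bounded sequence $\{y_k(\omega)\}$ in Step 2 has a single cluster point, so every limit point is strong.

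We next show that (T) holds in the usual applications.

**PROPOSITION 3** (sufficient conditions for the tail condition) *Let (A1), (A3) and (A4) hold, with $\mathrm{val}<\infty$. Each of the following implies* (T).

*(i) There is a constant $C$ such that $p_k\le Cp$ for all $k$.*

*(ii) There are a tame function $b$ and finite numbers $c(x)\ge0$ such that $-b(\omega)\le f(x,y,\omega)\le c(x)b(\omega)$ whenever $x\in X$ and $y\in S(x,\omega)$.*

*(iii) $\mathrm E_k[\ell]\to\mathrm E[\ell]$, and $\mathrm E_k[\psi]\to\mathrm E[\psi]$ for the cost $\psi$ of some optimal policy.*

PROOF. By Section 2.2, $\mathrm{val}$ is the infimum of $\mathrm E[\psi]$ over all policies. The regret of a policy is at most $\psi-\ell$. In case (i), this function is tame whenever $\mathrm E[\psi]<\infty$, by dominated convergence. In case (iii), it is tame for the given policy. In case (ii), the regret of every policy is at most $(1+c(x))b$. □

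Constants are tame, so (ii) covers bounded equilibrium costs for every sequence of densities satisfying (A4). Positive multiples of $1+\|\omega\|^q$, $q\ge0$, are tame for non-degenerate normal distributions with convergent means and covariances, since the moments converge. Case (iii) consists of the two limits used tacitly in the original argument, the first in applying Fatou's Lemma and the second in bounding the optimal values from above.

## 4 The need for the two amendments

### 4.1 The tail condition

Tameness is exactly the property that a positive integrable bound on the regret must have in order to guarantee stability.

**PROPOSITION 4** (sharpness of the tail condition) *Let (A4) hold, and let $b>0$ be $\mathrm P$-integrable but not tame. There is a one-link model satisfying (A1)–(A3), with finite optimal values, in which an optimal policy has regret at most $b$, but the perturbed solutions have a strong limit point that is not optimal.*

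PROOF. Choose $\gamma$ with $\mathrm E[b]<\gamma<\limsup_k\mathrm E_k[b]$, and let

$$
X=[0,1],\qquad t=v,\qquad g=\sqrt{b(\omega)},\qquad f=|1-x|\,v^2+\gamma|x| .
$$

The only equilibrium is $h=\pi=v=\sqrt{b(\omega)}$, with cost $(1-x)b(\omega)+\gamma x$. Under $\mathrm P$ the only optimal design is $x=0$, whose regret is at most $b$. For the infinitely many $k$ with $\mathrm E_k[b]>\gamma$, the only optimal design is $x_k=1$. □

For a concrete case, take $\Omega=(0,1)$ and

$$
p=1,\qquad p_k=1-\tfrac1k+k\,\mathbf 1_{(0,\,k^{-2})},\qquad b(\omega)=\omega^{-1/2},\qquad\gamma=3 .
$$

Then $p_k\to p$ everywhere and $\mathrm P_k\to\mathrm P$ in total variation, while $\mathrm E[b]=2$ and $\mathrm E_k[b]=4-2/k$. For every $k\ge3$ the optimal design is $1$, with value $3$. In the limit problem it is $0$, with value $2$. This refutes Theorem 5 of Patriksson (2008), whatever notion of convergence is used for the responses. The local boundedness condition in Theorem 3 of that paper can be met by adding the redundant constraint $\|y\|_\infty\le\sqrt{b(\omega)}$.

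### 4.2 Limit points of route flows

Place two pairs of parallel links in series, with $t_l=v_l$ and a fixed demand of $2$ between the end nodes. The equilibria are

$$
v=(1,1,1,1),\qquad\pi=2,\qquad h=(a,1-a,1-a,a),\quad a\in[0,1].
$$

Let $X=\{0\}$ and $f=|h_1h_2|$, and let $\mathrm P_k=\mathrm P$ be uniform on $(0,1)$. All the assumptions of Theorem 2 hold.

Taking $a_k(\omega)$ to be the $k$th binary digit of $\omega$ gives optimal solutions, of cost zero. Any two of them differ with probability $1/2$, so there is no strong limit point. Their weak limit in $L^2$ has $a=1/2$ and cost $1/4$, and is not optimal. Thus the conclusion fails for both almost sure and weak convergence of the route flows, even when the distribution is not perturbed.

## 5 Final remarks and future research directions

Steps 1 and 2 also apply to feasible points that are within $\varepsilon_k\to0$ of the finite optimal values: one adds $\varepsilon_k$ to $\mathrm E_k[b]$ in (4). Taking $\mathrm P_k=\mathrm P$ and a minimizing sequence then shows that (SHTM) has a solution under (A1)–(A3), provided that $\mathrm P$ has a density and $\mathrm{val}<\infty$. Existence is thus a consequence of the argument.

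Adding to $f$ a function of $\omega$ that is integrable under all the measures changes neither the solutions nor the regrets. It can, however, destroy the convergence of the optimal values, as the function $\omega^{-1/2}$ of Section 4.1 does. Theorem 2 therefore also covers models whose optimal values do not converge to $\mathrm{val}$.

Proposition 4 concerns the class of all models with a given regret bound, and an individual model may be stable without (T). As in the original theorem, joint upper-level constraints and measures without densities are not covered. With joint constraints, a competitor that is feasible under $\mathrm P$ need not extend to one that is feasible under $\mathrm P_k$. It would be useful to identify the traffic models in which such extensions exist.

## References

Burtscheidt, J., Claus, M. & Dempe, S. 2019 Risk-averse models in bilevel stochastic linear programming. arXiv:1901.11349.

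Cromvik, C. & Patriksson, M. 2010 On the robustness of global optima and stationary solutions to stochastic mathematical programs with equilibrium constraints, Part 1: Theory. Journal of Optimization Theory and Applications **144**, pp. 461–478.

Dafermos, S. & Nagurney, A. 1984 Sensitivity analysis for the asymmetric network equilibrium problem. Mathematical Programming **28**, pp. 174–184.

Evgrafov, A. & Patriksson, M. 2004 On the existence of solutions to stochastic mathematical programs with equilibrium constraints. Journal of Optimization Theory and Applications **121**, pp. 65–76.

Evgrafov, A., Patriksson, M. & Petersson, J. 2003 Stochastic structural topology optimization: Existence of solutions and sensitivity analyses. Zeitschrift für Angewandte Mathematik und Mechanik **83**, pp. 479–492.

Feinberg, E. A., Kasyanov, P. O. & Royset, J. O. 2022 Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805.

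Huber, P. J. 1967 The behavior of maximum likelihood estimates under nonstandard conditions. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, pp. 221–233.

Le, T. 2026 Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035.

Liu, Y., Xu, H. & Lin, G.-H. 2011 Stability analysis of two-stage stochastic mathematical programs with complementarity constraints via NLP regularization. SIAM Journal on Optimization **21**, pp. 669–705.

Patriksson, M. 2008 On the applicability and solution of bilevel optimization models in transportation science: A study on the existence, stability and computation of optimal solutions to stochastic mathematical programs with equilibrium constraints. Transportation Research Part B **42**, pp. 843–860.

Pratt, J. W. 1960 On interchanging limits and integrals. Annals of Mathematical Statistics **31**, pp. 74–77.

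Robinson, S. M. & Wets, R. J.-B. 1987 Stability in two-stage stochastic programming. SIAM Journal on Control and Optimization **25**, pp. 1409–1416.

Rockafellar, R. T. & Wets, R. J.-B. 1998 *Variational Analysis*. Berlin: Springer-Verlag.

Römisch, W. 2003 Stability of stochastic programming problems. In *Stochastic Programming* (eds. A. Ruszczyński & A. Shapiro), pp. 483–554. Amsterdam: Elsevier.
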